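\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cR{{\mathcal R}}
\def\eps{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title[The sharp loss for sequentially balanced chaos]{The sharp loss in exponential inequalities for sequentially balanced chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We read $n$ Rademacher variables one at a time and reverse some of them so that the total is zero. The rule that reverses the fewest signs on average spoils the exponential inequality for chaos of order 2 by a term of order $\sqrt n$. We prove that one more reversed sign on average brings the smallest possible loss down to $(\frac18+o(1))\log^2 n$, and we determine the trade-off for any number of additional reversals. This also gives the sharp trade-off between selection bias and accidental bias for balanced designs that are nearly optimal for the former.
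\end{abstract}

\maketitle

\section{Introduction}

A convenient way to study a permuted two-sample statistic is to couple the sample labels with independent signs, so that few labels differ \cite{CR}. Hodara and Reynaud-Bouret \cite{HR} applied this idea to chaos of order 2. They follow a Rademacher sequence until one sign has appeared $n/2$ times, and complete it with the other sign. Their exponential inequality is weaker than the one for Rademacher chaos, and they ask whether the coupling is responsible. Sampling without replacement itself is now known to cause no such loss, see \cite{KBW,SS} and the general results of \cite{ZXDH}.

This stopped coupling has two features. It is sequential, and it reverses as few signs as possible. As we shall see, it is the only coupling with both features, and its loss is real. So we ask how much closeness a sequential coupling must give up in order to recover concentration.

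The question can also be read in terms of randomized trials. The stopped sequence is the truncated binomial design of Blackwell and Hodges \cite{BH}, who proved that it minimizes selection bias among balanced designs. Its accidental bias, in the sense of Efron \cite{Efron}, is of order $\sqrt n$ \cite{RR}. Sampling without replacement has bounded accidental bias, but its selection bias is asymptotically $\pi/2$ times the minimum \cite{BH}. Each criterion has also been studied under constraints on the intermediate imbalances, see \cite{Kuz} for the first one and \cite{interim} for the second one. We do not know of an earlier result on the best value of one criterion given the other, over all balanced designs.

In this note we allow $\Delta$ reversals beyond the minimum, on average. For $1\le\Delta=o(\sqrt n)$, we show that the best loss is equivalent to $\frac18\log^2(n/\Delta^2)$. The lower bound holds for all sequential couplings and one fixed chaos, and comes from Hardy's inequality. The upper bound is reached by an explicit Markov rule. We bound its density with respect to sampling without replacement along every path, so that any tail inequality for the latter carries over.

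\section{Notation and main result}

Let $n\ge4$ be even, let $\cB$ be the set of vectors of $\{-1,1\}^n$ with sum zero, and let $Q$ be the uniform law on $\cB$, that is, sampling without replacement. For real numbers $(a_{i,j})_{i\ne j}$, not all zero, and a random element $\eps$ of $\cB$, we set
$$Z=\sum_{i\ne j}\eps_i\eps_j a_{i,j},\qquad \sigma^2=\sum_{i\ne j}a_{i,j}^2 .$$
The Euclidean norm is $|\cdot|$, and $W_r$ always denotes a sum of $r$ independent Rademacher variables.

A \emph{sequential coupling} is a pair of sequences of signs $(\eps,\eps')$, adapted to a filtration $(\cF_k)_{0\le k\le n}$, such that
\begin{itemize}
\item $\eps'_k$ is a Rademacher variable independent of $\cF_{k-1}$, for every $k$,
\item $\eps\in\cB$ almost surely.
\end{itemize}
Extra randomness is thus allowed, but looking ahead is not. We write $S_k$ and $S'_k$ for the partial sums of $\eps$ and $\eps'$, $P$ for the law of $\eps$, and $N$ for the number of indices with $\eps_k\ne\eps'_k$. Clearly $N\ge|S'_n|/2$. The \emph{excess} of the coupling is
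$$\cR=\E N-m_n\ge0,\qquad\mbox{where } m_n=\tfrac12\E|S'_n|\sim\sqrt{n/(2\pi)} .$$

\subsection{Design point of view}\label{design}

A law $P$ on $\cB$ is a way to assign two treatments to $n$ successive subjects. Its \emph{selection bias} is the largest expected number of correct guesses, minus $n/2$, for an observer who sees the past assignments. With $\mu_k=\E(\eps_k\mid\eps_1,\dots,\eps_{k-1})$, it equals $\frac12\sum_k\E|\mu_k|$.

This is also the minimum of $\E N$ over the sequential couplings in which $\eps$ has law $P$. Indeed, $\mu_k=\E(\eps_k-\eps'_k\mid\eps_1,\dots,\eps_{k-1})$ gives $\E|\mu_k|\le2\P(\eps_k\ne\eps'_k)$. Equality is obtained by reversing $\eps'_k$ with probability $|\mu_k|$ when $\eps'_k\mu_k<0$, and keeping it otherwise.

The \emph{accidental bias} of $P$ is $\sup_{|v|=1}\E\langle v,\eps\rangle^2$. For centered assignments, it is the largest eigenvalue of their covariance matrix.

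\subsection{Rademacher chaos and the stopped coupling}\label{stopped}

The Rademacher chaos $Z'=\sum_{i\ne j}\eps'_i\eps'_ja_{i,j}$ satisfies, for an absolute constant $\kappa$ and all $x>0$,
\begin{equation}\label{rad}
\P(|Z'|\ge\kappa\sigma x)\le2e^{-x},
\end{equation}
see \cite[Corollary 3.2.6]{dlPG}. In the stopped coupling of \cite{HR}, $T$ is the first time at which one sign has appeared $n/2$ times, $\eps_k=\eps'_k$ for $k\le T$, and $\eps_k=-\eps'_T$ for $k>T$. Its excess is zero.

Its law is not $Q$, since $\eps_1$ and $\eps_2$ are independent, so the proof in \cite{HR} concerns a different law from the one in the statement. That statement is nevertheless true: it follows by conditioning \eqref{rad} on $\{S'_n=0\}$, an event of probability at least $(2n)^{-1/2}$.

For the stopped coupling, take $a_{i,j}=1$ if $i,j>n-k$ and $a_{i,j}=0$ otherwise. On the event $\{T\le n-k\}=\{|S'_{n-k}|\ge k\}$ we have $Z=k(k-1)\ge(k-1)\sigma$. This event has probability close to one when $k$ is a small multiple of $\sqrt n$. Hence no analysis of this coupling can give \eqref{rad}, which settles the question of \cite{HR}.

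\subsection{Main result}

For $0<\Delta<\sqrt n$, let
$$L=\log\frac n{\Delta^2},\qquad M=\min\Big\{L,\ \log\frac n{L^2}\Big\},\qquad\Lambda=\frac{M(2L-M)}8 .$$
If $1\le\Delta=o(\sqrt n)$, then $M\to\infty$ and $\Lambda\sim\frac18\log^2(n/\Delta^2)$. If $\Delta=n^{-a}$ with $a\ge0$, then $\Lambda\sim\frac{1+4a}8\log^2n$.

\begin{theo}\label{main}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds for all $n$ and $\Delta$ with $M\ge C_\eta$.
\begin{enumerate}
\item[(i)] There is a family $(a_{i,j})$ such that every sequential coupling with $\cR\le\Delta$ satisfies
$$\P\big(Z\ge(1-\eta)\sigma\Lambda\big)\ge1-\eta .$$
\item[(ii)] There is a sequential coupling with $\cR\le\Delta$ such that $\E|Z|\le(1+\eta)\sigma\Lambda$ for every family $(a_{i,j})$.
\item[(iii)] If moreover $L\le n^{1/C_\eta}$, the coupling in (ii) satisfies
\begin{equation}\label{dom}
P(z)\le e^{(1+\eta)\Lambda/2}\,Q(z)\qquad\mbox{for all }z\in\cB,
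\end{equation}
and, for every family $(a_{i,j})$ and all $x>0$,
\begin{equation}\label{expo}
\P\big(|Z|\ge(1+\eta)\sigma(\Lambda+2x)\big)\le e^{-x}.
\end{equation}
\end{enumerate}
\end{theo}

By (i), the additive term $\sigma\Lambda$ in \eqref{expo} is optimal, whatever constant is put in front of $x$. The extra condition in (iii) only excludes values of $\Delta$ as small as $\exp(-n^c)$.

Note that $N-|S'_n|/2$ is a nonnegative integer with mean $\cR$. So with $\Delta=1/\log n$, our coupling reverses, with probability tending to one, exactly as many signs as the stopped coupling. Yet its loss is $\frac18\log^2n$ instead of a multiple of $\sqrt n$.

To state the consequence for designs, consider all the laws $P$ on $\cB$ with selection bias at most $m_n+\Delta$. Let $\lambda(n,\Delta)$ be the infimum of their accidental biases, and $H(n,\Delta)$ the infimum of their relative entropies $\KL(P\|Q)$.

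\begin{theo}\label{bias}
As $M\to\infty$,
$$\lambda(n,\Delta)\sim2H(n,\Delta)\sim\Lambda .$$
Furthermore, for every fixed $c>0$, $\lambda(n,\Delta)$ is bounded if $\Delta\ge c\sqrt n$, and is of exact order $\sqrt n$ if $0\le\Delta\le e^{-c\sqrt n}$.
\end{theo}

Up to subsequences, these three cases cover every choice of $\Delta=\Delta_n$. In the last two we obtain the order of magnitude only, and not the constant.

\section{Proof}

\subsection{Coupling}\label{coupling}

Fix $K\ge1$ and real numbers $0\le b_1\le\dots\le b_n$. For $1\le r\le n$, let
$$u_r(s)=\frac1r\min\big\{|s|,\ (K+1)(|s|-b_r\sqrt r)_+\big\}\quad\mbox{if }|s|<r,\qquad u_r(\pm r)=1 .$$
Suppose that $r$ signs remain to be chosen and that $S_{n-r}=s$. If $s\,\eps'_{n-r+1}>0$, we reverse $\eps'_{n-r+1}$ with probability $u_r(s)$. Otherwise we keep it. Since $s$ and $r$ have the same parity, an induction gives $|S_{n-r}|\le r$ for all $r$. So this is a sequential coupling, and
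\begin{equation}\label{drift}
\E(\eps_{n-r+1}\mid\cF_{n-r})=-\sgn(S_{n-r})\,u_r(S_{n-r}).
\end{equation}

In words, we toss a fair coin in the corridor $|s|\le b_r\sqrt r$, unless the move is forced. We draw without replacement when $|s|\ge(1+1/K)b_r\sqrt r$, and we interpolate linearly in between. Very large $b_r$ give the stopped coupling. The choice $b_r=0$ gives $P=Q$, through an online coupling of the type used in \cite{Alon}.

\begin{proposition}\label{upper}
The excess of this coupling satisfies
\begin{equation}\label{excess}
\cR\le\sum_{r=1}^n\frac{1+b_r}{\sqrt r}\,e^{-b_r^2/2}.
\end{equation}
Moreover, let $1\le r_0<n$ be an integer and let $\gamma\le1/2$ be such that $2b_r\le\gamma\sqrt r$ for all $r>r_0$. Then, almost surely,
\begin{multline}\label{density}
\log\frac{P(\eps)}{Q(\eps)}\le\Big(\frac18+2\gamma\Big)\sum_{r>r_0}\min\Big\{\frac{S_{n-r}^2}{r^2},\ \Big(1+\frac1K\Big)^2\frac{b_r^2}r\Big\}\\
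+b_n^2+r_0+CK\sum_{r:\,b_r>0}\frac1r,
\end{multline}
where $C$ is an absolute constant.
\end{proposition}

The next proposition applies to all couplings. Its second part says that a small excess forces $S_k$ to stay large, as long as the remaining Rademacher variables have a reasonable chance of cancelling it.

\begin{proposition}\label{lower}
Let $q_r(s)=\P(W_r>s)$. Every sequential coupling satisfies
\begin{equation}\label{identity}
\cR=2\sum_{k=1}^n\E\big[1_{\eps_k\ne\eps'_k}\,q_{n-k}(\eps'_kS_{k-1})\big].
\end{equation}
Moreover, for all $0\le r\le n$, all $h>0$ and every $\cF_{n-r}$-measurable sign $\xi$,
\begin{equation}\label{stay}
\E\big[1_{\xi S'_{n-r}\ge h}\,(h-\xi S_{n-r})_+\big]\ \P(W_r\ge h)\le\cR .
\end{equation}
\end{proposition}

Identity \eqref{identity} is an instance of the usual decomposition of a regret into one-step costs, see for example \cite{VB}. By parity, its $k$-th term vanishes only if all reversals at time $k$ occur when $\eps'_kS_{k-1}=n-k+1$, that is, when they are forced. So the stopped coupling is the only sequential coupling with zero excess.

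Finally, we need the analogue of \eqref{rad} under $Q$. With a small unspecified $\theta$, bounds of this kind are known \cite{KBW,SS,ZXDH}. We include a proof because we need every $\theta<1/2$.

\begin{lemma}\label{laplace}
For every $0<\theta<1/2$ there is a constant $C(\theta)$ such that $\E_Q\,e^{\theta|Z|/\sigma}\le C(\theta)$ for all $n\ge C(\theta)$ and all families $(a_{i,j})$.
\end{lemma}

Its proof uses a coupling that looks ahead, has $N=|S'_n|/2$, and produces exactly $Q$. The loss in Theorem \ref{main} therefore comes from requiring a coupling to be both close and sequential.

\subsection{Proof of Proposition \ref{lower}}

Let $V_r(s)=\E|s+W_r|$. If $s+r$ is odd and $\zeta=\pm1$, then $\zeta s+W_r$ never vanishes, and by symmetry
$$V_r(s-\zeta)-V_r(s+\zeta)=-2\,\E\sgn(\zeta s+W_r)=4q_r(\zeta s)-2 .$$
Now $S_{k-1}+n-k$ is odd, and $\E V_{n-k}(S_{k-1}+\eps'_k)=\E V_{n-k+1}(S_{k-1})$ by independence. Hence
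$$\E V_{n-k}(S_k)-\E V_{n-k+1}(S_{k-1})=\E\big[1_{\eps_k\ne\eps'_k}\big(4q_{n-k}(\eps'_kS_{k-1})-2\big)\big].$$
The left-hand sides add up to $V_0(0)-V_n(0)=-2m_n$, which gives \eqref{identity}.

Let $N_+$ and $N_-$ count the reversals that produce $+1$ and $-1$ respectively. Then $S'_n=2(N_--N_+)$, so that
$$\cR=2\,\E\min(N_+,N_-).$$
Let $k=n-r$, and suppose that $\xi S'_k\ge h$ and $\xi(S'_n-S'_k)\le-h$. Then
$$\xi\sum_{i\le k}(\eps'_i-\eps_i)\ge h-\xi S_k,\qquad\xi\sum_{i>k}(\eps_i-\eps'_i)=-\xi S_k-\xi(S'_n-S'_k)\ge h-\xi S_k .$$
These two inequalities concern reversals in opposite directions. Thus $2\min(N_+,N_-)\ge(h-\xi S_k)_+$ on this event. Given $\cF_k$, the variable $-\xi(S'_n-S'_k)$ has the law of $W_r$, and \eqref{stay} follows. \qed

\subsection{Proof of Proposition \ref{upper}}

By \eqref{identity},
$$\cR=\sum_{r=1}^n\E\big[u_r(S_{n-r})\,q_{r-1}(|S_{n-r}|)\big].$$
We have $q_{r-1}(r)=0$. For $|s|<r$ we have $u_r(s)\le\frac{|s|}r1_{|s|>b_r\sqrt r}$, and $q_{r-1}(|s|)\le e^{-s^2/(2r)}$ by Hoeffding's inequality. Since $\sup_{t\ge b}te^{-t^2/2}\le(1+b)e^{-b^2/2}$ for $b\ge0$, we obtain \eqref{excess}.

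For the density, we introduce the odd function $\tau_b$ and its primitive,
$$\tau_b(t)=\sgn(t)\min\big\{|t|,\ ((K+1)b-K|t|)_+\big\},\qquad\Psi_b(t)=\int_0^t\tau_b .$$
The function $\tau_b$ is $K$-Lipschitz. On $\R_+$ it is nondecreasing in $b$, and its graph is a triangle of height $b$ over $[0,(1+1/K)b]$, with area $\frac12(1+1/K)b^2$. As $\Psi_b$ is even,
\begin{equation}\label{psi}
0\le\Psi_b\le b^2,\qquad\Psi_b-\Psi_{b'}\le b^2-b'^2\quad\mbox{for }0\le b'\le b .
\end{equation}

Fix a path of positive probability and let $Y_r=S_{n-r}/\sqrt r$. For a given $r>r_0$, write
$$\zeta=\eps_{n-r+1},\qquad y=\frac{S_{n-r}}r,\qquad w=\frac{\tau_{b_r}(Y_r)}{\sqrt r}.$$
The number $w$ lies between $0$ and $y$, and
\begin{equation}\label{support}
w\ne0\quad\Longrightarrow\quad|y|\le\Big(1+\frac1K\Big)\frac{b_r}{\sqrt r}\le\gamma .
\end{equation}
Given the past signs, the mean of $\zeta$ is $-y$ under $Q$. By \eqref{drift} it is $-y+w$ under $P$. This includes the case $|y|=1$, where $w=0$ by \eqref{support}.

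Let $D_r$ be the logarithm of the ratio of the conditional probabilities of $\zeta$ under $P$ and under $Q$. If $w=0$, then $D_r=0$. Otherwise we use $|\log(1-t)+t+t^2/2|\le|t|^3$ for $|t|\le1/2$, and get
\begin{align*}
D_r&=\log\big(1-\zeta(y-w)\big)-\log(1-\zeta y)\\
&\le\zeta w+wy-\frac{w^2}2+2|y|^3
=w\Big(\zeta+\frac y2\Big)+\frac{w(y-w)}2+2|y|^3 .
\end{align*}
Since $w(y-w)\le y^2/4$, in both cases
\begin{equation}\label{step}
D_r\le w\Big(\zeta+\frac y2\Big)+\Big(\frac18+2\gamma\Big)y^2\,1_{w\ne0}.
\end{equation}
By \eqref{support}, the last term is at most the $r$-th term of the first sum in \eqref{density}, prefactor included.

The first term of \eqref{step} nearly telescopes. Indeed $r\ge2$ and $|S_{n-r}|\le r$, so that
$$\sqrt r\,(Y_{r-1}-Y_r)=\zeta+(S_{n-r}+\zeta)\Big(\sqrt{\frac r{r-1}}-1\Big)=\zeta+\frac y2+O\Big(\frac1r\Big),$$
with an absolute implied constant. In particular $(Y_{r-1}-Y_r)^2=O(1/r)$. Using $|w|\le1$ and the Lipschitz property of $\tau_{b_r}$, we find
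\begin{align*}
w\Big(\zeta+\frac y2\Big)&=\tau_{b_r}(Y_r)(Y_{r-1}-Y_r)+O\Big(\frac{|w|}r\Big)\\
&\le\Psi_{b_r}(Y_{r-1})-\Psi_{b_r}(Y_r)+\frac{CK}r1_{b_r>0}.
\end{align*}
By \eqref{psi} and $Y_n=0$,
$$\sum_{r>r_0}\big(\Psi_{b_r}(Y_{r-1})-\Psi_{b_r}(Y_r)\big)\le\Psi_{b_{r_0}}(Y_{r_0})+b_n^2-b_{r_0}^2\le b_n^2 .$$

It remains to deal with the last $r_0$ signs. Given the previous ones, $Q$ is uniform on at most $2^{r_0}$ completions. They therefore add at most $r_0\log2$ to the logarithm of the density, and \eqref{density} is proved. \qed

\subsection{Proof of Lemma \ref{laplace}}

We normalize to $\sigma=1$ and first treat $Z'$. Write $Z'=\langle A\eps',\eps'\rangle$, where $A$ is symmetric with zero diagonal and Hilbert--Schmidt norm at most one. Choose conjugate exponents $p,q>1$ with $p\theta<1/2$. For $t>0$, let $\Pi$ be the spectral projector of $A$ on the eigenvalues of modulus larger than $t$. Its rank $d$ is at most $t^{-2}$. Let $B=A(I-\Pi)$ and $U=\langle B\eps',\eps'\rangle-\tr B$. Since $\tr A=0$,
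$$|Z'|\le|\Pi\eps'|^2+d+|U| .$$
If $g$ is an independent standard Gaussian vector, then
$$\E e^{p\theta|\Pi\eps'|^2}=\E e^{\sqrt{2p\theta}\,\langle\Pi g,\eps'\rangle}\le\E e^{p\theta|\Pi g|^2}=(1-2p\theta)^{-d/2}.$$
The matrix $B$ has Hilbert--Schmidt norm at most one and operator norm at most $t$. So the Hanson--Wright inequality \cite[Theorem 1.1]{RV} gives $\P(|U|>x)\le2\exp(-c\min(x^2,x/t))$ for all $x>0$, with $c$ absolute. With $t=c/q$, this bounds $\E e^{q\theta|U|}$ in terms of $q$. By H\"older's inequality, $\E e^{\theta|Z'|}$ is bounded in terms of $\theta$ only.

Now reverse $|S'_n|/2$ of the majority signs of $\eps'$, chosen uniformly, and call the result $\eps^*$. This is a symmetric form of the coupling of \cite{CR}, see also \cite{FM}. The law of $(\eps',\eps^*)$ is invariant under permutations of the indices and under a global change of sign. Hence $\eps^*$ has law $Q$, each index has conditional probability $m_n/n$ of having been reversed given $\eps^*$, and there are constants $\alpha,\beta$ such that
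$$\E(\eps'_i\eps'_j\mid\eps^*)=\alpha\,\eps^*_i\eps^*_j+\beta\qquad\mbox{for all }i\ne j .$$
Since $\E\eps^*_i\eps^*_j=-1/(n-1)$, taking expectations gives $\beta=\alpha/(n-1)$. If $\eps^*_i\ne\eps^*_j$, at most one of the two indices has been reversed, so $\alpha-\beta=1-4m_n/n$. It follows that $\alpha\to1$ as $n\to\infty$, and that the chaos $Z^*$ built on $\eps^*$ satisfies
$$\E(Z'\mid\eps^*)=\alpha\,(Z^*-\E Z^*),\qquad|\E Z^*|=\frac1{n-1}\Big|\sum_{i\ne j}a_{i,j}\Big|\le2 .$$
Fix $\theta'\in(\theta,1/2)$. For $n$ large, $0<\theta/\alpha\le\theta'$, and Jensen's inequality gives $\E e^{\theta|Z^*|}\le e\,\E e^{\theta'|Z'|}$. We conclude by the first part of the proof. \qed

\section{Proof of Theorems \ref{main} and \ref{bias}}

In this section, $o(\cdot)$ refers to $M\to\infty$, uniformly in $n$, in $\Delta$ and in the coupling, and $M$ is assumed large. We use repeatedly that
$$L\ge M,\qquad n\ge L^2e^M,\qquad\Lambda\ge\frac{LM}8,\qquad4\Lambda=\int_0^{\log(n/L^2)}(L-t)_+\,dt .$$

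\subsection{Lower bound}

Fix $\delta\in(0,1/4)$. Let $J$ be the set of integers $r$ such that
$$\delta M\le\log\frac n{Lr}\le(1-\delta)M .$$
For $r\in J$, let $\ell_r=\log(r/\Delta^2)=L-\log L-\log\frac n{Lr}$ and $h_r=\sqrt{(1-\delta)r\ell_r}$. With $h_*=\sqrt n\,e^{-\delta M/2}$, we have on $J$
\begin{equation}\label{range}
\delta L-\log L\le\ell_r\le L,\qquad Le^{\delta M}\le r\le\frac{h_*^2}L,\qquad h_r\le h_* .
\end{equation}
In this range $\ell_r/r$ is decreasing and at most one. A comparison with an integral gives
\begin{equation}\label{G}
\begin{split}
G:=\sum_{r\in J}\frac{h_r^2}{r^2}&=(1-\delta)\int_{\delta M}^{(1-\delta)M}(L-\log L-t)\,dt+O(1)\\
&=4\Lambda\big((1-\delta)(1-2\delta)+o(1)\big).
\end{split}
\end{equation}

Define $v\in\R^n$ by
$$\langle v,z\rangle=-\sum_{r\in J}\frac{h_r}{r^2}\sum_{i>n-r}z_i\qquad\mbox{for all }z\in\R^n .$$
Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_{r=1}^n\big(\frac1r\sum_{i>n-r}z_i\big)^2\le4|z|^2$. With the Cauchy--Schwarz inequality, it gives
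\begin{equation}\label{hardy}
|v|^2\le4G .
\end{equation}

Consider now any sequential coupling with $\cR\le\Delta$. Let $k_*=n-\max J$, so that $k_*\ge n/2$. Let $\xi$ be the sign of $S'_{k_*}$, with $\xi=1$ if $S'_{k_*}=0$, and let
$$\Omega=\{\xi S'_k\ge h_*\mbox{ for all }k_*\le k\le n\}.$$
The atoms of $S'_{k_*}$ have mass $O(n^{-1/2})$. By Kolmogorov's maximal inequality and \eqref{range},
$$\P(\Omega^c)\le\P(|S'_{k_*}|<2h_*)+\frac{\max J}{h_*^2}\le O\Big(\frac{h_*+1}{\sqrt n}\Big)+\frac1L=o(1).$$

Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT} provides a constant $B_\delta$ such that
$$\P(W_r\ge b\sqrt r)\ge\exp\Big(-\frac{b^2}{2(1-\delta)}\Big)\qquad\mbox{whenever }B_\delta\le b\le\sqrt r/B_\delta .$$
By \eqref{range}, it applies to $b=h_r/\sqrt r$ for every $r\in J$, and gives $\P(W_r\ge h_r)\ge e^{-\ell_r/2}=\Delta/\sqrt r$. Hence, by \eqref{stay} and uniformly in $r\in J$,
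$$\E\big[1_\Omega\,(h_r-\xi S_{n-r})_+\big]\le\sqrt r=o(h_r).$$
Since $S_n=0$, we also have
$$\xi\langle v,\eps\rangle=\sum_{r\in J}\frac{h_r}{r^2}\,\xi S_{n-r}\ge G-\sum_{r\in J}\frac{h_r}{r^2}(h_r-\xi S_{n-r})_+ .$$
The last sum, multiplied by $1_\Omega$, has expectation $o(G)$. By Markov's inequality, $|\langle v,\eps\rangle|\ge(1-\delta)G$ with probability $1-o(1)$.

Let $\bar v=v/|v|$. By \eqref{hardy}, $\langle\bar v,\eps\rangle^2\ge(1-\delta)^2G/4$ with probability $1-o(1)$. We choose $\delta$ small in terms of $\eta$ and then $M$ large, and obtain from \eqref{G}
\begin{equation}\label{linear}
\P\big(\langle\bar v,\eps\rangle^2\ge1+(1-\eta)\Lambda\big)\ge1-\eta .
\end{equation}
The family $a_{i,j}=\bar v_i\bar v_j$ does not depend on the coupling, and satisfies $Z=\langle\bar v,\eps\rangle^2-1$ and $0<\sigma\le1$. This proves part (i) of Theorem \ref{main}.

\subsection{Upper bound}

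We use the coupling of Section \ref{coupling} and Proposition \ref{upper} with
$$\rho=\frac{\Delta^2}{L^4},\qquad b_r^2=\Big(\log\frac r\rho\Big)_+,\qquad K=\sqrt M,\qquad r_0=\lceil L\sqrt M\rceil,\qquad\gamma=3M^{-1/4}.$$
We have $b_n^2=L+4\log L\le2L$, so the assumptions on $r_0$ and $\gamma$ hold. Also
$$\sum_{r:\,b_r>0}\frac1r\le1+\log\frac n\rho\le1+2L .$$
Splitting \eqref{excess} at $r=\rho$ gives
$$\cR\le2\sqrt\rho+(1+\sqrt{2L})(1+2L)\sqrt\rho\le L^2\sqrt\rho=\Delta .$$

The last three terms of \eqref{density} are $O(L\sqrt M)=o(\Lambda)$. The function $r\mapsto r^{-1}(\log(r/\rho))_+$ is unimodal, and is at most $2$ on $[L,n]$. With the change of variable $r=(n/L)e^{-t}$,
\begin{align*}
\sum_{r_0<r\le n/L}\frac{b_r^2}r&\le\int_0^{\log(n/L^2)}(L+3\log L-t)_+\,dt+O(1)\\
&\le4\Lambda+6M\log L+O(1)=(4+o(1))\Lambda .
\end{align*}
Here we used that the integrand exceeds $(L-t)_+$ by at most $3\log L$, and is nonzero on an interval of length at most $2M$. Thus, almost surely,
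\begin{equation}\label{final}
\log\frac{P(\eps)}{Q(\eps)}\le(1+o(1))\frac\Lambda2+X,\qquad X=\sum_{r>n/L}\min\Big\{\frac{S_{n-r}^2}{r^2},\ \frac{8L}r\Big\},
\end{equation}
where the $o(1)$ is deterministic.

By \eqref{drift}, $\E S_k^2\le\E S_{k-1}^2+1$, so that $\E S_k^2\le n$ for all $k$. Hence $\E X\le n\sum_{r>n/L}r^{-2}\le2L=o(\Lambda)$, and
\begin{equation}\label{kl}
\KL(P\|Q)\le(1+o(1))\Lambda/2 .
\end{equation}
Let $\theta=\frac{1+\eta/2}{2(1+\eta)}<\frac12$. The variational formula for the entropy and Lemma \ref{laplace} give, for $M$ large,
$$\theta\,\E|Z|/\sigma\le\KL(P\|Q)+\log C(\theta)\le(1+\eta/2)\Lambda/2 ,$$
which is part (ii).

Suppose finally that $L\le n^{1/C_\eta}$. Then $\log(n/L^2)\ge(C_\eta-2)\log L$, and along every path
$$\frac X\Lambda\le\frac{8L(1+\log L)}\Lambda\le\frac{128\log L}M\le128\max\Big\{\frac{\log L}L,\ \frac1{C_\eta-2}\Big\}.$$
If $C_\eta$ is large enough, \eqref{final} therefore gives $P\le e^{(1+\eta/4)\Lambda/2}Q$, which implies \eqref{dom}, and moreover $\log C(\theta)\le\eta\Lambda/8$. By Markov's inequality under $Q$,
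$$\P\big(|Z|\ge(1+\eta)\sigma(\Lambda+2x)\big)\le C(\theta)\,e^{(1+\eta/4)\Lambda/2}\,e^{-(1+\eta/2)(\Lambda/2+x)}\le e^{-x}.$$
This proves part (iii) and completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{bias}}

By Section \ref{design}, the laws under consideration are exactly those of the sequential couplings with $\cR\le\Delta$.

Inequality \eqref{linear} gives $\lambda(n,\Delta)\ge(1-\eta)^2\Lambda$. Part (ii) of Theorem \ref{main}, applied to $a_{i,j}=z_iz_j$ for unit vectors $z$, gives $\lambda(n,\Delta)\le1+(1+\eta)\Lambda$. The event $F$ in \eqref{linear} satisfies $Q(F)\le C(\theta)e^{-\theta(1-\eta)\Lambda}$ for any fixed $\theta<1/2$, by Lemma \ref{laplace}. Since $\KL(P\|Q)\ge P(F)\log(1/Q(F))-\log2$, and since $\eta$ and $\theta$ are arbitrary, we get $H(n,\Delta)\ge(1-o(1))\Lambda/2$. The reverse inequality is \eqref{kl}. This proves the two equivalences.

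For the remaining cases we may assume $n$ large, because $1\le\lambda(n,\Delta)\le n$. Note that $\lambda(n,\cdot)$ is nonincreasing, and fix $M_0>0$ such that $\Lambda/2\le\lambda(n,\Delta)\le2\Lambda$ whenever $M\ge M_0$. Let $c'=\min(c,e^{-M_0/2})$.

If $\Delta\ge c\sqrt n$, we compare with the smaller value $c'\sqrt n$. For this value $M=L=2\log(1/c')\ge M_0$, so $\lambda(n,\Delta)$ is bounded.

If $\Delta\le e^{-c\sqrt n}$, we compare with the larger value $\sqrt n\,e^{-c'\sqrt n/2}$. For this value $L=c'\sqrt n$ and $M=2\log(1/c')\ge M_0$, so $\lambda(n,\Delta)\ge c'M_0\sqrt n/16$. Conversely, the stopped coupling has $\E|\eps-\eps'|^2=4m_n$, whence $\lambda(n,\Delta)\le(1+2\sqrt{m_n})^2=O(\sqrt n)$. \qed

\end{document}
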